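# How Often Must a Hypergraph Be Collapsed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete hypergraph diffusion analysed in Huber's thesis alternates two operations. It collapses each hyperedge to the edge between its extreme vertices, and it takes one lazy random walk step on the resulting graph. On an unweighted hypergraph of conductance $\phi$, it mixes after $O(\log\mathrm{vol}(H)/\phi^2)$ collapses.

We construct simple hypergraphs, with hyperedges of size at most three and degrees at most four, on which every scheme that walks on one collapsed graph at a time needs $\Omega(\log n/\phi^2)$ collapses from some starting vertex. This holds even if walks of unlimited length, heat kernels and PageRank vectors are free. On a graph, such a scheme needs one collapse.

We also prove that the original process mixes in time $O(n/\phi)$, whatever the weights and hyperedge sizes. Together, these bounds give the worst-case number of collapses for such schemes up to a constant factor, under mild conditions on the parameters. Finally, we prove limits on two other speed-ups: long steps that keep the sweep cuts sparse, and heavy-ball momentum with fixed parameters.

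## 1 Introduction

A random walk on a hypergraph has to decide which vertices of a hyperedge exchange probability. The process of Sheth et al., extended to irregular hypergraphs by Huber [1], chooses the vertices of highest and lowest density, and revises this choice after every step. The collapse is its only nonlinear operation. Everything else happens in an ordinary graph, where much faster tools than single steps are available.

It is therefore natural to collapse rarely and to work harder on each collapsed graph. Our main result is that, in the worst case, this saves at most a constant factor in the number of collapses. The result covers schemes that use random walks on the latest collapsed graph, convex combinations and limits.

The obstruction is a pair of triples that works like an airlock. Probability enters one of two middle vertices and leaves from the other. Along a chain of airlocks, the collapsed graph crosses every sweep cut, yet its components have at most four vertices.

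The thesis also asks whether the dependence on the volume is harmful. It notes that its bound becomes $O(n/\phi^2)$ on dense hypergraphs, and it exhibits a multigraph of constant conductance that needs time $\Omega(n)$. We prove an upper bound of $O(n/\phi)$ for all weighted hypergraphs, so that example is extremal. Weighted airlock chains match the smaller of the two upper bounds.

Section 2 gives the background. Section 3 proves the lower bound, and Section 4 proves the bound without the volume. Section 5 discusses longer steps, momentum and memory, and Section 6 lists what remains open.

## 2 Background

### 2.1 Hypergraphs

A hypergraph $H=(V,E,w)$ has $n$ numbered vertices and positive hyperedge weights. The numbering is part of the input. A hyperedge of size one is a *loop*. A *simple* hypergraph has unit weights, no loops and no repeated hyperedges.

We write $d(v)=\sum_{e\ni v}w_e$ and $\mathrm{vol}(S)=\sum_{v\in S}d(v)$. Let $\delta(S)$ be the weight of the hyperedges meeting both $S$ and $\bar S$. The conductance is

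$$\phi=\min_{\emptyset\ne S\subsetneq V}\frac{\delta(S)}{\min(\mathrm{vol}(S),\mathrm{vol}(\bar S))}.$$

The point mass at $v$ is $\chi_v$, the distribution proportional to $d$ on $S$ is $\psi_S$, and $\pi=\psi_V$. We write $\|p-\pi\|$ for total variation distance. For $f:V\to\mathbb R$, put

$$\Delta_e(f)=\max_e f-\min_e f,\qquad Q(f)=\sum_e w_e\Delta_e(f)^2 .$$

### 2.2 The discrete process

The *density* of a distribution $p$ is $x(v)=p(v)/d(v)$. Sort the vertices by decreasing density, with ties resolved by increasing index. Let $v_{\max}(e)$ and $v_{\min}(e)$ be the first and last vertices of $e$ in this order. The *collapsed graph* $G(p)$ joins them by an edge of weight $w_e$, and has loops that restore the degrees of $H$.

A *step of length $\eta$* on such a graph sends net mass $\eta w_e(x(u)-x(v))$ from $u$ to $v$ along each edge $uv$. Here $x$ is the density of the vector being moved. The process of [1] fixes $\eta\le\frac12$, called $dt$ there, and obtains $p_{t+\eta}$ from $p_t$ by one step on $G(p_t)$. By [1, Theorem 4 and Lemma 3.7], it mixes in time $O(\log\mathrm{vol}(H)/\phi^2)$ on unweighted hypergraphs.

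### 2.3 Faster diffusion in graphs

On graphs, heat kernels can be approximated in nearly linear time, with only polylogarithmic dependence on the duration [2]. Heavy-ball momentum [3], also known as second-order diffusion [4], improves the convergence rate from order $\phi^2$ to order $\phi$.

Mixing bounds that do not involve the weights are known for a fixed Markov chain [5]. For a fixed graph, the order $n/\phi$ can be derived from the hitting-time characterization of mixing [6], so we claim no novelty in that case. These arguments use a single transition matrix and do not cover changing collapsed graphs.

### 2.4 Faster diffusion in hypergraphs

Chan, Louis, Tang and Zhang [7] bound the mixing time of the continuous diffusion from both sides in terms of its spectral gap. Ameranis et al. [8] obtain the corresponding upper bound in discrete time. Lower bounds on time do not bound the number of collapses, since a graph is its own collapse.

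A single hyperedge on $r$ vertices needs $\Omega(r)=\Omega(1/\phi)$ collapses, because each collapse touches two vertices. The same mechanism gives first-order lower bounds for squared maximum norms [9]. We know of no earlier lower bound on collapses that is quadratic in $1/\phi$.

Algorithms that do not rely on collapses, such as the averaging diffusion of Kamal and Bagchi [10] and Yoshida's Laplacian solver [11], are outside the scope of our lower bounds.

## 3 A lower bound on the number of collapses

A *walk scheme* holds a set $\mathcal A$ of available distributions, initially $\{\chi_v\}$. In each *round* it chooses some $q\in\mathcal A$ and builds $G(q)$. It then replaces $\mathcal A$ by the smallest closed convex superset that is closed under steps of length at most $\frac12$ on $G(q)$. The scheme has *mixed* when some $p\in\mathcal A$ satisfies $\|p-\pi\|\le\frac14$.

The choices may use full knowledge of $H$. One round provides every lazy walk, heat kernel, implicit Euler step and PageRank vector on $G(q)$, from every available seed. It also provides exact averaging on the components of $G(q)$. The process of [1] is simulated with one round per step.

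**Theorem 1.** *For all integers $L\ge1$ and $h\ge3$, there is a simple hypergraph $H_{L,h}$ with hyperedges of size two or three, maximum degree four, $n=\Theta(L2^h)$ and $\phi=\Theta(1/L)$. It has a vertex from which every walk scheme needs at least $(h-2)L^2/16$ rounds to mix. If $2^h\ge L$, this is $\Omega(\log n/\phi^2)$.*

### 3.1 Preliminaries

We first define a weighted *chain* $C(L,h,K)$, where $K\ge1$ is real. Let $N=hL$ and $w_i=2^{\lceil i/L\rceil}$. The vertices are numbered in the order

$$a_0,\ z_1,b_1,c_1,a_1,\ z_2,b_2,c_2,a_2,\ \dots,\ a_N .$$

For $1\le i\le N$, *cell* $i$ consists of the hyperedges

$$\{a_{i-1},z_i\},\qquad \{z_i,b_i,c_i\},\qquad \{b_i,c_i,a_i\},$$

each of weight $w_i$, and a loop of weight $(K-1)w_i$ at $a_i$, omitted if $K=1$. There is one further loop, of weight $3w_N$, at $a_N$. We call $b_i$ and $c_i$ the *chambers*. Cell $i$ contributes $(K+7)w_i$ to the volume, and

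$$d(z_i)=d(b_i)=d(c_i)=2w_i,\qquad d(a_i)\ge(K+1)w_i. \tag{1}$$

To obtain $H_{L,h}$, take a complete binary tree of depth $h$ and replace each edge by $L$ consecutive cells, with unit weights and no loops. Join the $2^h$ leaves by a simple 3-regular graph whose edge expansion is at least an absolute constant. Such graphs exist [12]. Stretched trees attached to expanders are a standard source of mixing examples (see, e.g., [13]); the airlock is the new ingredient.

The tree contains $w_i$ copies of cell $i$. Number its vertices consistently with the order of their types in the chain. Consider a density that is constant on each type. All copies of a cell then collapse alike, and the expander edges carry no mass, so they act as the last loop of the chain. A step keeps the density constant on types and changes it exactly as in $C(L,h,1)$. A walk scheme from the root is therefore the same as a walk scheme on $C(L,h,1)$ from $a_0$.

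### 3.2 Why the airlocks stay closed

We state the lemmas first and prove them in Section 3.3.

**Lemma 3.1.** *The chain has conductance at least $1/(16KL)$. The hypergraph $H_{L,h}$ has conductance $\Theta(1/L)$.*

Call a distribution on the chain *monotone* if its density satisfies, for all $i$,

$$x(a_{i-1})\ge x(z_i)\ge\max\{x(b_i),x(c_i)\},\qquad \min\{x(b_i),x(c_i)\}\ge x(a_i).$$

**Lemma 3.2.** *Let $q$ be monotone. The chambers of each cell can be named $u_i,v_i$ so that the non-loop edges of $G(q)$ are $a_{i-1}z_i$, $z_iu_i$ and $v_ia_i$. A step of length at most $\frac12$ on $G(q)$ maps every monotone distribution to a monotone distribution.*

The components of $G(q)$ are thus the sets $\{v_i,a_i,z_{i+1},u_{i+1}\}$, truncated at the two ends.

To measure progress, give $a_i$ and $z_{i+1}$ the *height* $(i-L)_+$, and give the chambers of cell $i$ the height $(i-\frac12-L)_+$. Let $P(p)$ be the expected height under $p$. Define the imbalance of the chambers by

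$$B(p)=\frac12\sum_{i>L}|p(b_i)-p(c_i)|.$$

**Lemma 3.3.** *Let $q$ be monotone. If $p$ and $p'$ give the same mass to each component of $G(q)$, then $P(p')-P(p)\le B(p)+B(p')$.*

**Lemma 3.4.** *Every monotone distribution satisfies $B(p)\le 2/(KL)$.*

These lemmas give the following bound. With $K=1$ and Lemma 3.1, it proves Theorem 1.

**Proposition 3.5.** *On $C(L,h,K)$, every walk scheme from $a_0$ needs at least $(h-2)KL^2/16$ rounds to mix.*

*Proof.* The distribution $\chi_{a_0}$ is monotone and has $P=0$. Suppose that all members of $\mathcal A$ are monotone, and that the scheme builds $G(q)$.

Consider the monotone distributions whose component masses agree with those of some member of $\mathcal A$. This set is compact and convex, and by Lemma 3.2 it is closed under steps on $G(q)$. It therefore contains the new $\mathcal A$. By Lemmas 3.3 and 3.4, each round increases $\max_{\mathcal A}P$ by at most $4/(KL)$.

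The vertices from $a_{(h-1)L}$ onwards hold at least half of the volume and have height at least $(h-2)L$. Hence $\|p-\pi\|\le\frac14$ implies

$$P(p)\ge (h-2)L/4. \tag{2}$$

The bound follows. □

Walks enter this proof only through monotonicity and the conservation of component masses. The same bound therefore holds for *any* redistribution within components that keeps the distribution monotone.

### 3.3 Proofs of the lemmas

*Proof of Lemma 3.1.* In the chain, let $S$ be the side of a cut that does not contain $a_N$. Let $i$ be the largest index for which $S$ meets $\{a_{i-1},z_i,b_i,c_i\}$. Then $a_i\notin S$, so some hyperedge of cell $i$ is cut and $\delta(S)\ge w_i$. On the other hand,

$$\mathrm{vol}(S)\le(K+7)\sum_{j\le i}w_j\le16KLw_i.$$

In $H_{L,h}$, let $S$ be a side containing at most half of the leaves. By expansion, it contains $O(\delta(S))$ leaves. Suppose it contains $m$ internal vertices of the original tree. At least $m$ of their $2m$ children are leaves in $S$ or lie outside $S$. Each child outside $S$ gives a different cut hyperedge, so $m=O(\delta(S))$.

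A replaced tree edge that meets $S$ either contains a cut hyperedge or lies entirely in $S$. There are thus $O(\delta(S))$ such edges, and $\mathrm{vol}(S)=O(L\delta(S))$.

Conversely, the first $L$ cells on both sides of the root form a set of volume $\Theta(L)$ and cut weight four. □

*Proof of Lemma 3.2.* By monotonicity and the numbering, $z_i$ precedes both chambers in the sorted order, and both chambers precede $a_i$. Let $v_i$ be the earlier chamber and $u_i$ the later one. The two triples then collapse to $z_iu_i$ and $v_ia_i$.

Now take any monotone distribution. Write $A,z,u,v,a$ for its densities at $a_{i-1},z_i,u_i,v_i,a_i$, and use primes for the values after the step. We assume no order between $u$ and $v$. By (1) and monotonicity,

$$u'=u+\tfrac\eta2(z-u),\qquad v'=v-\tfrac\eta2(v-a),\qquad z'=z+\tfrac\eta2(A-z)-\tfrac\eta2(z-u),$$

$$A'\ge A-\eta(A-z),\qquad a'\le a+\tfrac\eta2(v-a).$$

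It follows that

$$A'-z'\ge(1-\tfrac32\eta)(A-z),\quad z'-u'\ge(1-\eta)(z-u),\quad v'-a'\ge(1-\eta)(v-a),$$

and all three right-hand sides are nonnegative. The remaining two inequalities are

$$z'\ge z-\tfrac\eta2(z-a)\ge v',\qquad a'\le a+\tfrac\eta2(z-a)\le u'. \qquad □$$

*Proof of Lemma 3.3.* Subtracting a constant from the heights in one component does not change $P(p')-P(p)$. In the component of $a_i$, subtract the height of $a_i$. What remains is $+\frac12$ at $u_i$ and $-\frac12$ at $v_i$ for $i>L$, and zero elsewhere. Hence

$$P(p')-P(p)=\frac12\sum_{i>L}\Big[\big(p'(u_i)-p'(v_i)\big)-\big(p(u_i)-p(v_i)\big)\Big]\le B(p')+B(p).\qquad □$$

*Proof of Lemma 3.4.* Both chamber densities lie between $x(a_i)$ and $x(a_{i-1})$. Telescoping within each block of $L$ cells gives

$$B(p)\le\sum_{i>L}w_i\big(x(a_{i-1})-x(a_i)\big)\le\sum_{j=1}^{h-1}2^{j+1}x(a_{jL}).$$

The $L$ vertices $a_i$ with $(j-1)L<i\le jL$ have degree at least $K2^j$ and density at least $x(a_{jL})$. Since the total mass is one, $\sum_jKL\,2^jx(a_{jL})\le1$. □

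## 4 Mixing without the volume

When the weights vary greatly, the volume bound is no longer the truth.

**Theorem 2.** *Let $H$ be any weighted hypergraph with $n$ vertices and conductance at least $\phi>0$. For every $\eta\in(0,\frac12]$ and every starting distribution, the process of [1] satisfies*

$$\sum_{k\ge0}\eta\,\|p_{k\eta}-\pi\|\le 2^{17}\,\frac n\phi\,\|p_0-\pi\|.$$

*In particular, it reaches distance $\varepsilon\le\frac12$ in time $O(n\log(1/\varepsilon)/\phi)$.*

**Corollary 3.** *Let $\phi\le1/32$, $n\ge13$ and $\Lambda\ge2\ln(1/\phi)$. Consider weighted hypergraphs with at most $n$ vertices, conductance at least $\phi$, and $\ln(1/\min_v\pi(v))\le\Lambda$. In the worst case over these hypergraphs and their starting vertices, the best walk scheme needs*

$$\Theta\!\left(\min\left\{\frac{\Lambda}{\phi^2},\ \frac n\phi\right\}\right)$$

*rounds. The process of [1] with $\eta=\frac12$ attains the upper bound. The lower bound uses hyperedges of size at most three.*

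We treat each scale of volume separately, as in the average-conductance method [14]. The point will be that the costs of all scales sum to $O(n)$.

For the upper bounds, rescale the weights so that $\mathrm{vol}(V)=1$; this does not change the process. Expectations and variances are taken under $\pi=d$. We write $x'$ for the density after one step of the process from $x$.

### 4.1 Preliminaries

**Lemma 4.1.** *Let $\Psi$ be a convex function whose derivative $\Psi'$ is the projection of $\mathbb R$ onto a closed interval $I$, possibly $I=\mathbb R$. Then*

$$\mathbb E\Psi(x)-\mathbb E\Psi(x')\ge\tfrac\eta2\,Q(\Psi'(x)).$$

*The same holds after applying an increasing affine map to both $x$ and $x'$.*

*Proof.* Let $m$ and $M$ be the extreme values of $x$ on $e$, and put $\Delta=M-m$. Let $x^e$ be obtained from $x$ by moving the values at $v_{\max}(e)$ and $v_{\min}(e)$ towards each other by $\eta\Delta$. Then $x'(v)=\sum_{e\ni v}w_ex^e(v)/d(v)$.

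By Jensen's inequality, the decrease of $\mathbb E\Psi$ is at least the sum over $e$ of $w_e$ times

$$\Psi(M)+\Psi(m)-\Psi(M-\eta\Delta)-\Psi(m+\eta\Delta)=\int_{I\cap[m,M]}\min\{s-m,\,M-s,\,\eta\Delta\}\,ds .$$

The interval of integration has length $\rho=\Delta_e(\Psi'(x))\le\Delta$. The integral is therefore at least $\eta(1-\eta)\rho^2\ge\eta\rho^2/2$. The last claim holds because the process commutes with increasing affine maps. □

For a non-loop hyperedge $e$, let $\lambda_e$ be the least weight of a cut that $e$ crosses. For $\kappa>0$, define

$$\ell(\kappa)=\kappa\sum_{e\text{ non-loop}}\frac{w_e}{\max(\lambda_e,\kappa)^2}.$$

Part (a) of the next lemma is a standard fact from cut sparsification [15, 16].

**Lemma 4.2.**

*(a) $\sum_e w_e/\lambda_e\le n-1$.*

*(b) $\sum_{i\in\mathbb Z}\ell(2^i\kappa)\le4n$ for every $\kappa>0$.*

*(c) If $\delta(\{f>s\})\ge\kappa$ for all $s$ in a set of measure $\alpha$, then $Q(f)\ge\alpha^2\kappa/\ell(\kappa)$.*

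*Proof.* (a) The hyperedges crossing a minimum cut contribute at most one. Delete them and apply induction to the two sides. Passing to one side cannot increase any $\lambda_e$.

(b) For fixed $e$, summing two geometric series gives $\sum_i2^i\kappa/\max(\lambda_e,2^i\kappa)^2\le4/\lambda_e$. Now use (a).

(c) A cut of weight at least $\kappa$ has weight at least $\max(\lambda_e,\kappa)$ for every $e$ crossing it. So the numbers $w_e/\max(\lambda_e,\kappa)$ sum to at least one over its hyperedges. Integrating over $s$ and applying Cauchy–Schwarz,

$$\alpha\le\sum_e\frac{w_e\Delta_e(f)}{\max(\lambda_e,\kappa)}\le\sqrt{Q(f)\,\ell(\kappa)/\kappa}.\qquad □$$

### 4.2 A smoothed Lovász–Simonovits curve

At volume $\theta$, the Lovász–Simonovits curve [17] is the maximum of $\mathbb E[xf]$ over $0\le f\le1$ with $\mathbb Ef=\theta$. We add a variance constraint, which keeps $f$ away from indicator functions. For $j\in\mathbb Z$, put $\theta_j=2^j/(1+2^j)$ and

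$$J_j(x)=\max\Big\{\mathbb E[(x-1)f]\ :\ 0\le f\le1,\ \ \mathbb Ef=\theta_j,\ \ \mathrm{Var}f\le\tfrac12\theta_j(1-\theta_j)\Big\}.$$

Then $0\le J_j(x)\le\|p-\pi\|$. Also set

$$q_j=\max\{s:\pi(x\ge s)\ge\theta_j\},\qquad g_j=q_j-q_{j+1},\qquad \kappa_j=\phi\,2^{-|j|}/16 .$$

**Lemma 4.3.** $\ \ell(\kappa_j)\big(J_j(x)-J_j(x')\big)\ge2^{-13}\eta\phi\,2^{-|j|}g_j$.

*Proof of Theorem 2, assuming the lemma.* If $q_{j+1}<s<q_j$, then $\theta_j\le\pi(x>s)<\theta_{j+1}$. So, for a median $\mu$ of $x$,

$$\|p-\pi\|\le\mathbb E|x-\mu|=\int\min\{\pi(x>s),\pi(x\le s)\}\,ds\le2\sum_j2^{-|j|}g_j .$$

Let $\Phi=\sum_j\ell(\kappa_j)J_j$. Each value $\kappa_j$ occurs at most twice, so Lemmas 4.2(b) and 4.3 give

$$0\le\Phi(x)\le8n\|p-\pi\|,\qquad \Phi(x)-\Phi(x')\ge2^{-14}\eta\phi\,\|p-\pi\|.$$

Summing over the steps proves the inequality. The distance to $\pi$ never increases, so it halves within time $O(n/\phi)$ from any starting distribution. □

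*Proof of Lemma 4.3.* A step acts on densities as a self-adjoint Markov operator, which maps feasible functions $f$ to feasible functions. Hence $J_j(x')\le J_j(x)$, and we may assume $g_j>0$. Write $\theta=\theta_j$.

*Choice of a test function.* Let $\Psi(y)=\max_{0\le r\le1}(yr-r^2/2)$, so that $\Psi'$ is the projection onto $[0,1]$. For $b>0$, let $f_b=\Psi'((x-a)/b)$, with $a$ chosen so that $\mathbb Ef_b=\theta$. Monotonicity in $a$ makes $f_b$ unique, and hence continuous in $b$. Its variance tends to zero as $b\to\infty$.

Suppose that $\mathrm{Var}f_b\le\frac12\theta(1-\theta)$. By Cauchy–Schwarz,

$$\pi(x>a)\ge\frac{\theta^2}{\mathbb Ef_b^2}\ge\frac{2\theta}{1+\theta}=\theta_{j+1},$$

so $q_{j+1}>a$. Moreover $f_b$ is not an indicator, so $\pi(f_b=1)<\theta$ and $q_j<a+b$. Thus $b>g_j$.

The variance therefore exceeds $\frac12\theta(1-\theta)$ at $b=g_j$. By continuity, it equals this value for some $b>g_j$. Fix such a $b$, a corresponding $a$, and $f=f_b$.

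*The decrease.* Every feasible $\tilde f$ has $\mathbb E\tilde f^2\le\mathbb Ef^2$. The definition of $\Psi$ then gives

$$\mathbb E[x'\tilde f]\le a\theta+b\,\mathbb E\Psi\!\Big(\frac{x'-a}b\Big)+\frac b2\mathbb Ef^2,\qquad \mathbb E[xf]=a\theta+b\,\mathbb E\Psi\!\Big(\frac{x-a}b\Big)+\frac b2\mathbb Ef^2 .$$

Subtracting and using Lemma 4.1,

$$J_j(x)-J_j(x')\ge\tfrac12\eta\, g_j\,Q(f). \tag{3}$$

*The energy of $f$.* Let $\hat\theta=\min(\theta,1-\theta)\ge2^{-|j|-1}$. Let $\mu$ be a median of $f$, and put $\nu(s)=\min\{\pi(f>s),\pi(f\le s)\}$. Then

$$\int_0^12|s-\mu|\,\nu(s)\,ds=\mathbb E(f-\mu)^2\ge\hat\theta/4.$$

By Markov's inequality, $|s-\mu|\,\nu(s)\le\mathbb E|f-\mu|\le\hat\theta$. The levels with $\nu(s)<\hat\theta/8$ contribute at most $\hat\theta/8$ to the integral. The other levels therefore have measure at least $1/16$.

At each of those levels, $\delta(\{f>s\})\ge\phi\hat\theta/8\ge\kappa_j$. Lemma 4.2(c) gives $Q(f)\ge\kappa_j/(256\,\ell(\kappa_j))$. Substituting in (3) finishes the proof. □

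### 4.3 Proof of Corollary 3

Theorem 2 gives the upper bound $O(n/\phi)$. For completeness, we recall the usual spectral proof of the other one [7, 8].

Let $y$ be $x$ minus a median. Integrating over the level sets of $y|y|$ and applying Cauchy–Schwarz gives

$$\phi\,\mathbb Ey^2\le\sum_ew_e\Delta_e(y|y|)\le\sqrt{2Q(x)\,\mathbb Ey^2}.$$

Hence $Q(x)\ge\frac12\phi^2\,\mathrm{Var}\,x$. By Lemma 4.1 with $I=\mathbb R$, each step multiplies the variance by at most $1-\eta\phi^2/2$. The variance starts below $e^\Lambda$, so $O(\Lambda/\phi^2)$ steps of length $\frac12$ suffice.

For the lower bound, take the chain with

$$L=\Big\lfloor\min\Big\{\frac1{16\phi},\frac{n-1}{12}\Big\}\Big\rfloor,\qquad K=\frac1{16\phi L},\qquad h=\Big\lfloor\min\Big\{\frac\Lambda2,\frac{n-1}{4L}\Big\}\Big\rfloor .$$

Then $L,K\ge1$ and $h\ge3$. The chain has $4hL+1\le n$ vertices and, by Lemma 3.1, conductance at least $\phi$. Its volume divided by its least degree is at most $10KL2^h\le2^h/\phi\le e^\Lambda$.

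Proposition 3.5 gives at least $(h-2)L/(256\phi)$ rounds, and $hL=\Omega(\min\{\Lambda/\phi,n\})$. □

## 5 Discussion of other speed-ups

Walk schemes exclude overshooting, momentum and the reuse of old edges. We consider these in turn.

### 5.1 Do longer steps help?

In a *downhill move* from $p$, each hyperedge sends an arbitrary nonnegative amount from $v_{\max}(e)$ to $v_{\min}(e)$. This includes steps of any positive length, even with a separate length for each hyperedge. Put

$$\sigma(p)=\sum_ew_e\Delta_e(x)=\int_0^\infty\delta(\{x>s\})\,ds.$$

Since $\int_0^\infty\mathrm{vol}(\{x>s\})\,ds=1$, this is a weighted average of $\delta(S)/\mathrm{vol}(S)$ over the sweep cuts $S$ of $p$.

**Theorem 4.** *On $H_{L,h}$, let $p_0,\dots,p_T$ be distributions obtained by successive downhill moves from the root. If $\|p_T-\pi\|\le\frac14$, then*

$$\sum_{k=0}^T\sigma(p_k)\ge(h-2)L/4 .$$

So, for $2^h\ge L$, beating $\log n/\phi^2$ by a factor $s$ forces the average of $\sigma$ up to $\Omega(s\phi)$.

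There is no such price if the cells are replaced by ordinary edges. Moving through the distributions $\psi_S$ of successive balls around the root then takes $hL$ downhill moves, with $\sum_k\sigma(p_k)=O(h+\log L)$.

*Proof.* Define $P$ and $B$ as before, summing over all copies of the cells. Only the triples of cells $i>L$ can change $P$.

In such a cell, let $v$ be the earlier chamber in the sorted order and $u$ the later one. A triple $\{y,u,v\}$ can only send mass from $y$ to $u$, from $v$ to $y$, or from $v$ to $u$. A transfer of size $F$ increases $P$ by at most $F/2$, and it increases $\frac12(p(u)-p(v))$ by at least $F/2$. Therefore

$$P(p_{k+1})-P(p_k)\le B(p_k)+B(p_{k+1}),$$

without any monotonicity assumption.

Two hyperedges contain each pair of chambers, so $B\le\sigma/2$. Sum over $k$ and use (2). □

### 5.2 Does momentum help?

The heavy-ball version of the process is

$$p_{k+1}=M_kp_k+\beta(p_k-p_{k-1}),$$

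where $M_k$ is a step of length $\eta$ on $G(p_k)$. On graphs, $\eta=\frac12$ and a suitable $\beta=1-\Theta(\phi)$ give a rate of order $\phi$ from every starting pair. For small $\phi$, a single triple with loops defeats this choice.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds for all fixed $\eta>0$, $\beta\in[0,1)$ and $0<\phi\le1/64$.*

*(a) If $1-\beta\le c\eta$, there is a weighted hypergraph with at most three vertices and conductance at least $1/64$ on which the iteration fails to converge from some pair of distributions $p_0,p_1$.*

*(b) Otherwise, there is a graph of conductance at least $\phi$ on which $\limsup_k\|p_k-\pi\|^{1/k}\ge1-C\phi^2$ for some pair $p_0,p_1$.*

Ruling out acceleration through rotationally symmetric cycles is an idea of Goujaud, Taylor and Dieuleveut [18]. They design an objective to fit the cycle. Here the objective is prescribed, up to one scalar.

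*Proof.* On a graph, an eigenvector of the random walk Laplacian with eigenvalue $\lambda$ evolves according to the roots of $\zeta^2-(1+\beta-\eta\lambda)\zeta+\beta$.

(b) The cycle on $2\lfloor1/\phi\rfloor$ vertices has a nonzero eigenvalue $\lambda=O(\phi^2)$. One root satisfies $|\zeta_2|\le\sqrt\beta$, and $(1-\zeta_1)(1-\zeta_2)=\eta\lambda$. Hence $|1-\zeta_1|\le2\eta\lambda/(1-\beta)=O(\phi^2)$.

(a) If $\eta>2$, a single edge has $\lambda=2$ and a root below $-1$. Assume now that $\eta\le2$.

Take one triple of weight one, with loops making all three degrees equal to $1/s$, where $s$ is chosen below. The conductance is $s$. Subtract the stationary density, and identify the plane of sum-zero vectors with $\mathbb C$. The six vectors $\chi_u-\chi_v$ then become $\sqrt2\,\omega^j$, where $\omega=e^{i\pi/3}$.

When $|\arg x|<\pi/6$, a step maps $x$ to $x-\alpha\,\mathrm{Re}\,x$, with $\alpha=2\eta s$. The other five sectors follow by rotation. It therefore suffices to find a sequence with $x_{k+m}=\omega x_k$ such that, for $0\le k<m$,

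$$x_{k+1}-x_k=\beta(x_k-x_{k-1})-\alpha\,\mathrm{Re}\,x_k,\qquad \mathrm{Re}\,x_k>\sqrt3\,|\mathrm{Im}\,x_k|. \tag{4}$$

Put $m=\lceil2/\sqrt\eta\,\rceil$ and $\varepsilon=m^2(1-\beta)\le16c$. Define $R:\mathbb Z\to\mathbb C$ by

$$R(k+m)=\omega R(k),\qquad R(k+1)-R(k)=-\frac{\beta^k}{1-\beta^m\bar\omega}\quad(0\le k<m).$$

For $|k|<m$, this function satisfies

$$R(k+1)-R(k)=\beta\big(R(k)-R(k-1)\big)-\mathbf 1_{k=0}.$$

At $\beta=1$ it equals $R^0(k)=m-|k|/2+i\sqrt3\,k/2$ for $|k|\le m$. In general $R=R^0+O(\varepsilon)$ on this range.

For small $c$, the matrix $(\mathrm{Re}\,R(k-j))_{0\le k,j<m}$ is positive. Let $r$ be its Perron vector, normalized to have sum one. Let its Perron root be $1/\alpha$, which lies in $[m^2/3,\,2m^2]$. This fixes $s=\alpha/(2\eta)\in[1/64,\,3/8]$. Set

$$x_k=\alpha\sum_{j=0}^{m-1}R(k-j)\,r_j .$$

Then $\mathrm{Re}\,x_k=r_k$ for $0\le k<m$, so the recurrence in (4) holds.

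It remains to check the inequality. Let $r^0$ be the normalized Perron vector at $\beta=1$; it is symmetric under $j\mapsto m-1-j$. By Birkhoff's theorem [19], a matrix with entries in $[m/2,m]$ contracts Hilbert's projective metric by a factor of at most $1/3$. Our entries have relative perturbation $O(\varepsilon/m)$, so $r_j=(1+O(\varepsilon/m))\,r^0_j$.

Using the symmetry of $r^0$, we obtain for $0\le k<m$

$$\frac{\mathrm{Re}\,x_k}{\alpha}\ge m-\frac{m-1}4-O(\varepsilon),\qquad \frac{\sqrt3\,|\mathrm{Im}\,x_k|}\alpha\le\frac{3(m-1)}4+O(\varepsilon).$$

The two bounds differ by $1-O(\varepsilon)$, which is positive for small $c$. A small multiple of this orbit, added to the stationary density, gives a nonconstant periodic orbit of distributions. □

### 5.3 Does memory help?

It does, so the restriction to one collapsed graph at a time in Theorem 1 is necessary.

Suppose a scheme may average over the component $S$ of the starting vertex in the union of all collapsed graphs built so far. It then obtains $\psi_S$. In $G(\psi_S)$, every hyperedge crossing $S$ becomes a crossing edge, and the outer endpoints have total degree at least $\delta(S)$. Each collapse thus adds at least $\phi\min(\mathrm{vol}(S),\mathrm{vol}(\bar S))$ to the volume of $S$. After $O(\Lambda/\phi)$ collapses, with $\Lambda$ as in Corollary 3, we have $S=V$.

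## 6 Conclusion and further work

Among walk schemes, one lazy step per collapse is optimal in the worst case, up to a constant factor, throughout the range of Corollary 3. Hyperedges of size three already force this.

We have not proved a lower bound for all methods built from collapses. Theorem 4 leaves room for long steps that pass through very rough vectors. Theorem 5 concerns fixed heavy-ball parameters and an adversarial starting pair, and it does not cover Nesterov's method. Deciding whether either route can achieve $O(\log\mathrm{vol}(H)/\phi)$ iterations on all unweighted hypergraphs is a natural next question.
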